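\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, geometry, natbib, dsfont, indentfirst, hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{An Elementary Proof of Asymptotic Normality\\ for Directional Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
This paper gives a short, self-contained proof of the central limit theorem of Garcin and Nicolas for their estimator of directional tail dependence. The original proof relies on the weak convergence of the empirical copula process. We replace that result by a counting inequality and a moment computation, so that the only limit theorem required is the classical one for bounded i.i.d.\ real variables. The argument needs one derivative of a univariate function at a single point, instead of continuous partial derivatives of the copula. It also gives the convergence of the normalized mean squared error, and it expresses each asymptotic variance as the variance of one explicit random variable, from which we recover the original integral formulas.
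\end{abstract}

\section{Introduction}

An extreme value of one variable may say much about a second variable, while an extreme value of the second says little about the first. A market index and one of its components behave in this way, as do the height and the period of ocean waves. \citet{GN} measure this asymmetry by the mean scaled rank of each variable when the other lies below its quantile of order $v$. Up to the orientation of the tail, the limit of this quantity as $v\to0$ is the causal tail coefficient of \citet{Gnecco}. The main result of \citet{GN} is the asymptotic normality of the natural rank estimator at a fixed threshold, for one direction (their Theorem~3.2) and for the difference between the two directions (their Theorem~3.3).

Their proof integrates the Gaussian limit of the empirical copula process \citep{FRW,Segers}, so its difficulty lies in the theorem that it cites. The proof of that theorem in \citet[Proposition~3.1]{Segers} has three ingredients: Donsker's theorem for the bivariate empirical process, the uniform Bahadur--Kiefer approximation of the quantile processes, and a mean value argument with a separate treatment of the boundary of the unit square.

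Other general theories deal with statistics of the same kind. The estimator is a linear rank statistic with a discontinuous score, a class studied by \citet{Ruymgaart}, and the form of the influence function below is familiar from that theory. It is also related to sums of induced order statistics, which \citet{Bhattacharya} treats by a Skorokhod embedding, and to $U$-statistics with an estimated parameter \citep{Randles}. More recently, \citet{BK} have linearized the empirical causal tail coefficient for a threshold tending to zero, and \citet{LS} have built tests on it in linear causal models.

In this paper, we prove the fixed-threshold theorem directly. The observations selected by their rank and those lying below any deterministic level form two nested sets. This bounds the error of the linear approximation by $2|s-W_n|$ plus a negligible term, where $W_n$ is a centered and scaled binomial variable and $s$ is \emph{any} fixed real number. Since the error does not depend on $s$, it has to vanish. No convergence of processes, maximal inequality, or expansion of a sample quantile is involved. The whole argument consists of inequality~\eqref{eq:nest} and the three steps of Appendix~\ref{app:main}.

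Two of its ingredients are classical. The first step is the projection of \citet{Hoeffding}, which we reprove in the case needed. The combination of monotonicity, deterministic shifts of order $n^{-1/2}$, and tightness is the idea by which \citet{Ghosh} simplified the Bahadur representation of a quantile. Our contribution is to apply this idea to the rank statistic itself, through the nesting inequality. Besides removing the three ingredients above, this weakens the assumption and strengthens the conclusion.

Section~\ref{sec:dtd} recalls the coefficients and states the regularity condition. Section~\ref{sec:estim} presents the estimator and the limit theorems, numbered as in \citet{GN}. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Directional Tail Dependence}\label{sec:dtd}

Let $(X,Y)$ have continuous marginal distribution functions $F_X$ and $F_Y$. The variables $U=F_X(X)$ and $V=F_Y(Y)$ are uniform, and their joint distribution function is the copula $C$. We write $C_P(a,b)=C(b,a)$ for the copula of $(Y,X)$.

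\begin{definition}[\citealp{GN}]
For $u,v\in(0,1]$, the two transformed conditional tail expectations (TCTE) are
$$\chi^{Y\to X}(v)=\E[U\mid V\le v]\qquad\text{and}\qquad \chi^{X\to Y}(u)=\E[V\mid U\le u].$$
The directional tail dependence is $\chi(X,Y)(u,v)=\chi^{Y\to X}(v)-\chi^{X\to Y}(u)$.
\end{definition}

We work with the integrated copula $H(t)=\int_0^1C(z,t)\dd z$. By Fubini's theorem,
\begin{equation}\label{eq:H}
H(t)=\E[C(U,t)]=\E\left[(1-U)\indic_{\{V\le t\}}\right],
\qquad\text{so that}\qquad
\chi^{Y\to X}(v)=1-\frac{H(v)}{v}.
\end{equation}
A copula is nondecreasing and $1$-Lipschitz in each argument, and $H$ inherits both properties.

\begin{definition}[Regular Threshold]
A threshold $v\in(0,1)$ is \emph{regular} for $C$ if $H$ is differentiable at $v$. We then set $m=H'(v)\in[0,1]$. By convention, $v=1$ is also regular, with $m=0$.
\end{definition}

\citet{GN} assume instead the condition of \citet{Segers}:
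\begin{equation}\tag{S}\label{eq:S}
\begin{array}{l}
\partial_1C\text{ exists and is continuous on }(0,1)\times[0,1],\\
\partial_2C\text{ exists and is continuous on }[0,1]\times(0,1).
\end{array}
\end{equation}
Under \eqref{eq:S}, every threshold is regular for $C$ and, by symmetry, for $C_P$. Indeed, the difference quotients of $C$ lie in $[0,1]$, so dominated convergence gives
\begin{equation}\label{eq:m}
H'(v)=\int_0^1\partial_2C(z,v)\dd z,\qquad 0<v<1.
\end{equation}

\section{Nonparametric Estimation}\label{sec:estim}

\subsection{Estimator and Consistency}

Consider i.i.d.\ copies $(X_i,Y_i)$ of $(X,Y)$, with transforms $(U_i,V_i)$. Let $\widehat F_{X,n}$ and $\widehat F_{Y,n}$ be the marginal empirical distribution functions of the first $n$ pairs, and let
$$\widehat C_n(z,v)=\frac1n\sum_{i=1}^n\indic_{\{\widehat F_{X,n}(X_i)\le z,\ \widehat F_{Y,n}(Y_i)\le v\}}.$$
The estimator of \citet{GN} is
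$$\widehat\chi_n^{Y\to X}(v)=1-\frac{\widehat H_n(v)}{v},\qquad\text{where}\quad \widehat H_n(v)=\int_0^1\widehat C_n(z,v)\dd z.$$
Exchanging $X$ and $Y$ defines $\widehat\chi_n^{X\to Y}(u)$, and $\widehat\chi_n(X,Y)(u,v)=\widehat\chi_n^{Y\to X}(v)-\widehat\chi_n^{X\to Y}(u)$.

Almost surely, there are no ties among the $U_i$ or among the $V_i$, so these variables have the same ranks as the $X_i$ and the $Y_i$. Set
$$G_n(t)=\frac1n\sum_{i=1}^n\indic_{\{V_i\le t\}},\qquad
\omega_i=1-\widehat F_{X,n}(X_i)=\frac1n\sum_{j=1}^n\indic_{\{U_i<U_j\}}\in[0,1].$$
Integrating $\widehat C_n$ term by term gives the first of the two sums below. The second is its analogue for a deterministic level $t\in[0,1]$:
$$\widehat H_n(v)=\frac1n\sum_{i=1}^n\omega_i\indic_{\{G_n(V_i)\le v\}},\qquad
H_n(t):=\frac1n\sum_{i=1}^n\omega_i\indic_{\{V_i\le t\}}.$$
The first sum runs over the $\lfloor nv\rfloor$ smallest $V_i$, and the second over the $nG_n(t)$ smallest. They therefore differ by $|nG_n(t)-\lfloor nv\rfloor|$ terms, each of size at most $1/n$. This proves the \emph{nesting inequality}
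\begin{equation}\label{eq:nest}
\left|\widehat H_n(v)-H_n(t)\right|\le|G_n(t)-v|+\frac1n,\qquad t\in[0,1].
\end{equation}
The choice $t=v$ leads to consistency.

\begin{theorem}\label{thm:cons}
For any copula and any thresholds $v_n\in(0,1]$ such that $nv_n/\log n\to\infty$,
$$\widehat\chi_n^{Y\to X}(v_n)-\chi^{Y\to X}(v_n)\longrightarrow0\qquad\text{almost surely.}$$
In particular, the estimator is strongly consistent at every fixed threshold. If moreover $v_n\to0$, it converges almost surely to $\lim_{v\to0^+}\chi^{Y\to X}(v)$ whenever this limit exists.
\end{theorem}

Appendix~\ref{app:cons} contains the proof, which is not needed for the limit distribution. The statement includes Theorem~3.1 of \citet{GN}. Their condition $v_n\sqrt{n/\log\log n}\to\infty$ implies ours, and their differentiability assumption at $v=0$ implies that the limit exists, by dominated convergence. It also covers the threshold $v_n=n^{-1/2}$, which they use in their simulations but which does not satisfy their condition.

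\subsection{Limit Distribution}

We write $\|\cdot\|$ for the norm of $L^2(\proba)$, and $o_{L^2}(1)$ for a sequence of random variables whose norm tends to zero. For a bounded measurable function $h$ on $[0,1]^2$, let
$$S_nh=\frac1{\sqrt n}\sum_{i=1}^n\big(h(U_i,V_i)-\E[h(U,V)]\big).$$
Using \eqref{eq:nest} at the levels $t=v+s/\sqrt n$ gives the main result.

\begin{theorem}\label{thm:main}
Let $v\in(0,1]$ be regular for $C$, as is always the case under \eqref{eq:S}, and define
$$\psi_v(x,y)=\frac1v\left[(x-1+m)\indic_{\{y\le v\}}-C(x,v)\right].$$
Then
\begin{equation}\label{eq:lin}
\sqrt n\left(\widehat\chi_n^{Y\to X}(v)-\chi^{Y\to X}(v)\right)=S_n\psi_v+o_{L^2}(1)
\ \overset{d}{\longrightarrow}\ \mathcal N\left(0,\sigma_C^2(v)\right),
\end{equation}
where $\sigma_C^2(v)=\Var\psi_v(U,V)$.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Since the remainder vanishes in $L^2$, the bias is $o(n^{-1/2})$ and $n$ times the mean squared error tends to $\sigma_C^2(v)$. No separate argument of uniform integrability is needed.

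For the opposite direction, let $\psi_u^P$ be the function of Theorem~\ref{thm:main} built from $C_P$ and $u$. It is evaluated at the pairs $(V_i,U_i)$. Subtracting the two expansions~\eqref{eq:lin} leaves one normalized sum of bounded i.i.d.\ variables, plus $o_{L^2}(1)$. The central limit theorem then proves the following result.

\begin{theorem}\label{thm:diff}
Let $v\in(0,1]$ be regular for $C$ and $u\in(0,1]$ be regular for $C_P$, as is always the case under \eqref{eq:S}. Then
$$\sqrt n\big(\widehat\chi_n(X,Y)(u,v)-\chi(X,Y)(u,v)\big)\overset{d}{\longrightarrow}
\mathcal N\Big(0,\Var\big[\psi_v(U,V)-\psi_u^P(V,U)\big]\Big).$$
This variance equals $\sigma_C^2(v)+\sigma_{C_P}^2(u)+2\mathcal V_C(u,v)$, with
$\mathcal V_C(u,v)=-\Cov\big(\psi_v(U,V),\psi_u^P(V,U)\big)$.
\end{theorem}

\citet{GN} write $\sigma_C^2$ and $\mathcal V_C$ as double integrals. Both of their expressions come from the kernel
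\begin{equation}\label{eq:K}
\begin{aligned}
&K(a,b;c,d)=C(a\wedge c,b\wedge d)-C(a,b)C(c,d)+\partial_2C(a,b)\,\partial_2C(c,d)\,(b\wedge d-bd)\\
&\quad+\partial_1C(a,b)\,\partial_1C(c,d)\,(a\wedge c-ac)\\
&\quad-\partial_2C(a,b)\,[C(c,b\wedge d)-bC(c,d)]-\partial_2C(c,d)\,[C(a,b\wedge d)-dC(a,b)]\\
&\quad-\partial_1C(a,b)\,[C(a\wedge c,d)-aC(c,d)]-\partial_1C(c,d)\,[C(a\wedge c,b)-cC(a,b)]\\
&\quad+\partial_2C(a,b)\,\partial_1C(c,d)\,[C(c,b)-cb]+\partial_1C(a,b)\,\partial_2C(c,d)\,[C(a,d)-ad].
\end{aligned}
\end{equation}
The boundary derivatives that \eqref{eq:S} leaves undefined are multiplied by zero in \eqref{eq:K}, so we may set them equal to zero.

\begin{proposition}\label{prop:var}
Under \eqref{eq:S}, for all $u,v\in(0,1]$,
$$\sigma_C^2(v)=\frac2{v^2}\int_0^1\!\!\int_0^wK(z,v;w,v)\dd z\dd w,\qquad
\mathcal V_C(u,v)=-\frac1{uv}\int_0^1\!\!\int_0^1K(u,w;z,v)\dd w\dd z.$$
\end{proposition}

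The proof is in Appendix~\ref{app:var}. In the first integral $z\wedge w=z$, and the integrand is, term by term, that of Theorem~3.2 of \citet{GN}. In the second, the minima are resolved by splitting the domain at $z=u$ and $w=v$. The five lines of \eqref{eq:K} then give, respectively, lines 1--4, 5--6, 7--8, 9--10, and 11 of the formula in their Theorem~3.3.\footnote{The fourth line of that formula has a misprint in the April 2026 version, with $v(1-v)$ in place of $v(1-w)$. Read literally, it would give the variance $-5/96$ under independence at $u=v=1/2$. The December 2026 version has the correct factor, and its formula is the one obtained here.} Both theorems are thus recovered in full.

\section{Examples}\label{sec:examples}

For the independence copula, $H(t)=t/2$ and, up to an additive constant,
$$\psi_v(U,V)=\frac1v\left(U-\frac12\right)\left(\indic_{\{V\le v\}}-v\right).$$
The two factors are centered and independent, and $\E[(U-\frac12)\indic_{\{U\le u\}}]=-u(1-u)/2$. We read off $\sigma_C^2(v)=(1-v)/(12v)$, in agreement with \citet{GN}, and $\mathcal V_C(u,v)=-(1-u)(1-v)/4$.

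Regularity is strictly weaker than \eqref{eq:S}. For $0<\lambda<1$, the copula $C(a,b)=\lambda(a\wedge b)+(1-\lambda)ab$ has no partial derivatives on the diagonal, and its empirical copula process does not converge weakly in the uniform topology \citep[see][]{BSV}. Yet $H(t)=\lambda(t-t^2/2)+(1-\lambda)t/2$ is a polynomial, so Theorems~\ref{thm:main} and~\ref{thm:diff} apply at all thresholds.

Regularity cannot be dropped altogether. For the checkerboard copula with density $2$ on $[0,\frac12]^2\cup[\frac12,1]^2$, the slope of $H$ jumps from $3/4$ to $1/4$ at $v=1/2$. At this threshold the limit distribution is half-normal, as shown at the end of Appendix~\ref{app:main}.

\section{Conclusion}\label{sec:conclusion}

The asymptotic normality of the directional tail dependence estimator follows from the nesting of two sets of indices, a moment computation, and the classical central limit theorem. In each direction, the only smoothness involved is the differentiability of the TCTE at the chosen threshold. The limit theorems of \citet{GN} therefore extend to copulas for which the empirical copula process has no uniform weak limit, and they hold with convergence of the first two moments.

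\appendix

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

\begin{proof}
We use Bernstein's inequality \citep[Chapter~2]{BLM} in the following form. For $0<\varepsilon\le1$, the average of $n$ i.i.d.\ variables with values in $[0,1]$ and mean at most $p$ deviates from its mean by more than $\varepsilon p$ with probability at most $2\exp(-np\varepsilon^2/3)$. For $p=v_n$ these bounds are summable in $n$. By \eqref{eq:H} and the Borel--Cantelli lemma, almost surely,
$$G_n(v_n)=v_n+o(v_n),\qquad \frac1n\sum_{i=1}^n(1-U_i)\indic_{\{V_i\le v_n\}}=H(v_n)+o(v_n).$$
The second average differs from $H_n(v_n)$ by at most $G_n(v_n)\max_{i\le n}|\omega_i-(1-U_i)|$, and the maximum tends to zero almost surely by the Glivenko--Cantelli theorem. Inequality~\eqref{eq:nest} with $t=v=v_n$ now gives $\widehat H_n(v_n)=H(v_n)+o(v_n)$. It remains to divide by $v_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

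\begin{proof}
If $v=1$, then $\psi_1=-1$ and the estimation error equals $1/(2n)$, so \eqref{eq:lin} holds. Let $v<1$, and set
$$g_t(x,y)=\indic_{\{y\le t\}},\qquad f_t(x,y)=(1-x)\indic_{\{y\le t\}}+C(x,t),\qquad W_n=-S_ng_v.$$
Since $v\psi_v=mg_v-f_v$, the equality in \eqref{eq:lin} states that
$$R_n:=\sqrt n\big(\widehat H_n(v)-H(v)\big)-S_nf_v-mW_n$$
tends to zero in $L^2$.

\medskip
\noindent\emph{Step 1: a deterministic level.} For $t\in[0,1]$, let
$$r_{ij}=\indic_{\{U_i<U_j,\,V_i\le t\}}-(1-U_i)\indic_{\{V_i\le t\}}-C(U_j,t)+H(t).$$
We have $|r_{ij}|\le2$. For $i\ne j$, by \eqref{eq:H}, the variable $r_{ij}$ has mean zero given $(U_i,V_i)$, and also given $(U_j,V_j)$. Hence $\E[r_{ij}r_{kl}]=0$ whenever some index occurs exactly once in $(i,j,k,l)$. Every other quadruple consists of two pairs of equal indices, and there are at most $3n^2$ of these. As $\E[f_t(U,V)]=2H(t)$, we obtain
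\begin{equation}\label{eq:proj}
\left\|\sqrt n\big(H_n(t)-H(t)\big)-S_nf_t\right\|^2=\Big\|n^{-3/2}\sum_{i,j=1}^nr_{ij}\Big\|^2\le\frac{12}{n}.
\end{equation}
The same count of quadruples gives $\E[W_n^4]\le3$.

\medskip
\noindent\emph{Step 2: shifting the level.} Fix $s\in\mathbb R$ and take $t=v+s/\sqrt n$, which lies in $(0,1)$ for large $n$. Because $\|S_nh\|\le\|h(U,V)\|$ for every $h$, both $\|S_ng_t-S_ng_v\|$ and $\|S_nf_t-S_nf_v\|$ are at most $|t-v|^{1/2}+|t-v|$, which tends to zero. Regularity gives $\sqrt n(H(t)-H(v))\to ms$. Together with \eqref{eq:proj}, this yields
$$\sqrt n\big(G_n(t)-v\big)=s-W_n+o_{L^2}(1),\qquad
\sqrt n\big(H_n(t)-H(v)\big)=S_nf_v+ms+o_{L^2}(1).$$
By the second relation, $R_n=\sqrt n\big(\widehat H_n(v)-H_n(t)\big)+m(s-W_n)+o_{L^2}(1)$. By the first relation, the nesting inequality~\eqref{eq:nest}, and $0\le m\le1$,
\begin{equation}\label{eq:anys}
|R_n|\le2|s-W_n|+\varepsilon_n(s),\qquad\text{where }\varepsilon_n(s)\ge0\text{ and }\|\varepsilon_n(s)\|\to0.
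\end{equation}

\medskip
\noindent\emph{Step 3: choosing the shift.} The left-hand side of \eqref{eq:anys} does not depend on $s$. Fix an integer $M\ge1$, and let $\Gamma$ be the finite set of multiples of $1/M$ in $[-M,M]$. The distance from a real number $w$ to $\Gamma$ is at most $1/M$ if $|w|\le M$, and at most $|w|\le w^2/M$ otherwise. Using \eqref{eq:anys} at the point of $\Gamma$ nearest to $W_n$, we get
$$|R_n|\le\frac{2(1+W_n^2)}{M}+\sum_{s\in\Gamma}\varepsilon_n(s),
\qquad\text{hence}\qquad
\limsup_{n\to\infty}\|R_n\|\le\frac{2(1+\sqrt3)}{M}.$$
As $M$ is arbitrary, $\|R_n\|\to0$. The central limit theorem for the bounded i.i.d.\ variables $\psi_v(U_i,V_i)$ completes the proof.
\end{proof}

The same steps treat the checkerboard copula of Section~\ref{sec:examples} at $v=1/2$. There, $\sqrt n(H(t)-H(v))$ tends to $\mu(s)=s/2-|s|/4$. Since $\mu$ is $1$-Lipschitz, the proof holds with $\mu(s)$ and $\mu(W_n)$ in place of $ms$ and $mW_n$. On the support of this copula, $f_v=(1+g_v)/2$ almost everywhere, so $S_nf_v=-W_n/2$. The left-hand side of \eqref{eq:lin} is therefore $|W_n|/2+o_{L^2}(1)$, where $W_n\overset{d}{\longrightarrow}\mathcal N(0,1/4)$.

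\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

\begin{proof}
Consider the bounded random variables
$$\xi_{a,b}=\indic_{\{U\le a,\,V\le b\}}-\partial_1C(a,b)\indic_{\{U\le a\}}-\partial_2C(a,b)\indic_{\{V\le b\}}.$$
The covariance of $\indic_{\{U\le a,V\le b\}}$ and $\indic_{\{U\le c,V\le d\}}$ is $C(a\wedge c,b\wedge d)-C(a,b)C(c,d)$, and the marginal indicators correspond to arguments equal to $1$. By bilinearity, $\Cov(\xi_{a,b},\xi_{c,d})=K(a,b;c,d)$.

Next, $\int_U^1\partial_1C(z,v)\dd z=v-C(U,v)$. With \eqref{eq:m}, or with our conventions if $v=1$, this gives
$$\int_0^1\xi_{z,v}\dd z=(1-U-m)\indic_{\{V\le v\}}+C(U,v)-v=-v\,\psi_v(U,V)-v.$$
Symmetrically, $\int_0^1\xi_{u,w}\dd w=-u\,\psi_u^P(V,U)-u$. By Fubini's theorem,
$$v^2\sigma_C^2(v)=\int_0^1\!\!\int_0^1K(z,v;w,v)\dd z\dd w,\qquad
-uv\,\mathcal V_C(u,v)=\int_0^1\!\!\int_0^1K(u,w;z,v)\dd w\dd z.$$
The first integrand is symmetric in $z$ and $w$, so its integral is twice the integral over $z\le w$.
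\end{proof}

\end{document}
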